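# Beyond Attack Probability One Half: Exact Recovery of Linear Systems with a Screened $l_1$-norm Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact identification of a $d$-dimensional linear system from one trajectory, when each step is attacked with probability $p$ by an adaptive disturbance of nonzero mean. Existing guarantees require either $p<1/2$ or a symmetry of the attacks. We show that neither is needed. First, if the attacks have bounded one-dimensional densities and $p\le (d-1)/(d+1)$, a polynomial-time estimator recovers the system from $\tilde O\big(d/(p(1-p))\big)$ samples, which is optimal up to a logarithm. Second, for stable systems with sub-Gaussian non-degenerate attacks, polynomial-time recovery is possible at every fixed $p<1$, provided that zero is the most likely value of the disturbance by a margin. With zero margin the system can be unidentifiable. Both results rest on an online screening procedure that discards transitions before the $l_1$-norm estimator is applied. For $p<1/2$, we also shorten the known recovery time of the unscreened estimator.

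## I. Introduction

Linear system identification asks for the matrix $A^*$ in $x_{t+1}=A^*x_t+w_t$, given the states $x_0,\dots,x_T$. Under independent zero-mean noise, least squares has error of order $T^{-1/2}$ [2]. An attacker behaves differently. It leaves some steps untouched, and at the others it injects values that are biased and chosen from the past. The untouched steps make exact recovery conceivable, but the learner is not told which steps they are.

Non-smooth estimators for this problem were studied in [3]–[5], where the guarantees for frequent attacks rely on a zero-mean condition. The closest work to ours is that of Kim and Lavaei [1]. They showed that the $l_1$-norm estimator withstands noncentral attacks of probability $p<1/2$ once
$$T\gtrsim \frac{d\,\tau^{10}}{p(1-2p)^2(1-\|A^*\|_2)^2}\,\log\frac{d\tau}{\delta(1-2p)(1-\|A^*\|_2)},\tag{1}$$
where $\tau$ compares the size of an attack with its spread and $\delta$ is the failure probability. If the signs of the attacks are symmetric, they allow any $p<1$, with time $\tilde O(d/(p(1-p)^2))$. Later work treats nonlinear features and additional noise [6], [7], and partial observations [8], [9]. It continues to require $p<1/2$ for noncentral attacks, and the exact recovery bound in [7, Lemma 4] still contains $(1-2p)^{-2}$ and $\tau^{10}$. The work [10] gives approximate recovery when the observations, rather than the dynamics, are corrupted.

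More is known for independent samples. Exact regression with arbitrary covariates is possible at corruption rates below $1/2$ [11]. List-decodable regression tolerates a corrupted majority for certifiably anti-concentrated covariates [12], [13]. Robust subspace recovery [14], applied to the graph of $A^*$, again meets the threshold $1/2$, and tensor lifting passes it when all points are independently perturbed [15]. These results do not cover a trajectory whose states the attacker steers after seeing which earlier steps were clean.

In this paper, we pass the threshold $1/2$ for adaptive noncentral attacks in two scenarios:

1. **Attacks with a density.** For $p\le(d-1)/(d+1)$, the recovery time is $\tilde O(d/(p(1-p)))$ and the computation is polynomial in $d$ and $T$. Stability is not assumed, and the size of the states enters only through a logarithm (Theorem 2).
2. **General attacks.** Under the standing assumptions of [1], we replace $p<1/2$ by a weaker margin condition, which says that no single attack value is as likely as no attack. Samples and computation are polynomial for every fixed $p<1$ (Theorem 3).

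The second result contains (1) and improves it. It also shows that, for $d\ge2$ and under the assumptions of [1] alone, the divergence of (1) at $p=1/2$ is avoidable. The critical probability of that model is $1/2+\tilde\Theta(\tau^{-2})$ (Corollary 1 and Theorem 4).

The new ingredient is an update rule for a positive definite quadratic form on lifted matrices. Its value at the true matrix is a supermartingale, while its determinant grows exponentially. Several of its components are borrowed. Whitened rank-one projections and the lift $y\mapsto(1,y)$ come from Tyler's and Kent and Tyler's estimators [16], [17], and tensor lifting is used as in [15]. The determinant potential is standard in online learning [18]. Prediction with abstention follows [19], and confidence sets built from nonnegative supermartingales follow the betting approach of [20]. The last step uses the optimality condition of [1].

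Sections II and III give the preliminaries and the model. Section IV contains the screening procedure, the two recovery theorems and the lower bounds. Section V gives examples, and Section VI concludes.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{dist}$ for Euclidean distance. The unit sphere is $\mathbb S^{d-1}$, the coordinate vectors are $e_1,\dots,e_d$, and $\otimes$ is the Kronecker product. The letters $c,C$ denote positive absolute constants that may change between occurrences, and a tilde hides logarithmic factors. Throughout, $\delta\in(0,1)$.

## II. Preliminaries

**Definition 1 (Sub-Gaussian norm).** For a scalar variable, $\|Z\|_{\psi_2}=\inf\{a>0:\mathbb E e^{Z^2/a^2}\le2\}$. For a vector, $\|w\|_{\psi_2}=\sup_{\theta\in\mathbb S^{d-1}}\|\theta^Tw\|_{\psi_2}$.

We use Ville's inequality: a nonnegative supermartingale $Y_t$ satisfies $\mathbb P(\sup_tY_t\ge a)\le\mathbb EY_0/a$. We also use that $\mathbb S^{d-1}$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$ [21].

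**Lemma 1.** *Let $\xi_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable, and let $\mu=\sum_{t<T}\mathbb E[\xi_t\mid\mathcal F_t]$. Each of the bounds*
$$\sum_{t<T}\xi_t\ge\frac\mu2-\log\frac1\delta,\qquad \sum_{t<T}\xi_t\le2\mu+\log\frac1\delta$$
*holds with probability at least $1-\delta$.*

*Proof.* On $[0,1]$ we have $e^{-\xi}\le1-\xi/2$ and $e^{\xi}\le1+2\xi$. Hence $\exp(\mu/2-\sum\xi_t)$ and $\exp(\sum\xi_t-2\mu)$ have mean at most one. Apply Markov's inequality. ∎

The next lemma is Dudley's tail bound [21, Theorem 8.1.6] for the unit ball.

**Lemma 2.** *Let $Z$ be a continuous process on the unit ball of $\mathbb R^d$ with $Z(0)=0$. Suppose that $\mathbb Ee^{a(Z(\theta)-Z(\theta'))}\le e^{a^2H\|\theta-\theta'\|_2^2/2}$ for all real $a$ and all $\theta,\theta'$. Then $\sup|Z|\le C\sqrt{H(d+\log(1/\delta))}$ with probability at least $1-\delta$.*

**Lemma 3.** *Suppose that $\|Z\|_{\psi_2}\le\sigma$ and $\operatorname{Var}Z\ge\lambda^2>0$. Put $\tau=\sigma/\lambda$ and $K=\sigma\sqrt{8\log(8\tau^2)}$. Then $\tau\ge1$ and, for every real $z$,*
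$$\mathbb E\min\{|z+Z|,K\}\ge\frac{\lambda^2}{2K},\qquad \mathbb P\Big(|Z|>\frac\lambda2\Big)\ge\frac{\lambda^2}{2K^2}.$$

*Proof.* The bound $1+\mathbb EZ^2/\sigma^2\le2$ gives $\tau\ge1$. Since $q\mathbf 1\{q>q_0\}\le e^{q-q_0/2}$ for $q\ge0$, any $Y$ with $\|Y\|_{\psi_2}\le a$ satisfies
$$\mathbb E[Y^2\mathbf 1\{|Y|>K\}]\le2a^2e^{-K^2/(2a^2)}.$$
The right side equals $\lambda^2$ for $a=2\sigma$, and is at most $\lambda^2/4$ for $a=\sigma$. With $Z'$ an independent copy of $Z$,
$$2\lambda^2\le\mathbb E(Z-Z')^2\le K\,\mathbb E\min\{|Z-Z'|,K\}+\lambda^2\le2K\,\mathbb E\min\{|z+Z|,K\}+\lambda^2 .$$
Likewise, $\lambda^2\le\mathbb EZ^2\le\lambda^2/4+K^2\,\mathbb P(|Z|>\lambda/2)+\lambda^2/4$. ∎

## III. Problem Formulation

We observe $x_0,\dots,x_T\in\mathbb R^d$, generated by
$$x_{t+1}=A^*x_t+w_t,\qquad t=0,\dots,T-1.$$
The filtration $\mathcal F_t$ contains $x_0,\dots,x_t$, and the law of $w_t$ may depend on $\mathcal F_t$ in any way. All conditions below are imposed almost surely on regular conditional laws. They therefore apply to $\mathcal F_t$-measurable vectors and subspaces.

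**Assumption 1 (Attack probability).** For some $p\in(0,1)$ and all $t$, we have $\mathbb P(w_t=0\mid\mathcal F_t)=\alpha:=1-p$.

We call time $t$ *clean* if $w_t=0$, and *attacked* otherwise.

**Assumption 2 (Stability, size and spread).** We have $\Gamma:=\sum_{l\ge0}\|(A^*)^l\|_2<\infty$ and $\|x_0\|_{\psi_2}\le\sigma$. Conditionally on $\mathcal F_t$ and $w_t\neq0$, we have $\|w_t\|_{\psi_2}\le\sigma$ and $\operatorname{Cov}(w_t)\succeq\lambda^2I$ with $\lambda>0$. We put $\tau=\sigma/\lambda$.

These are the standing assumptions of [1], except that spectral radius below one suffices here. If $\|A^*\|_2<1$, then $\Gamma\le(1-\|A^*\|_2)^{-1}$. We impose the $\psi_2$ bound at the attacked times, which is how the proofs in [1] use it. A bound conditional only on $\mathcal F_t$ implies ours, by Jensen's inequality, with $\sigma$ multiplied by $\sqrt{\log_2(1+1/p)}$.

We now state the condition that replaces $p<1/2$. Let $\mathcal L_0$ be the family of sets $\{0,v\}$ with $v\in\mathbb R^d$. For $1\le r\le d$, let $\mathcal L_r$ be the family of $r$-dimensional linear subspaces.

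**Assumption 3 (Margin of order $r$).** There are $\gamma>0$ and a resolution $\rho\in(0,1]$ such that
$$\mathbb P\big(w_t\ne0,\ \operatorname{dist}(w_t,L)\le\rho\mid\mathcal F_t\big)\le\alpha-\gamma\qquad\text{for all }t\text{ and all }L\in\mathcal L_r .\tag{2}$$

*Remark 1 (Meaning of the margin).* The assumption weakens as $r$ decreases. Order $d$ says exactly that $p<1/2$ and $\gamma\le1-2p$. Order $0$ is a uniform version of the statement that zero is the unique most likely value of $w_t$. Indeed, for a fixed law, the supremum of the left side of (2) over $\mathcal L_0$ tends to $\max_{v\neq0}\mathbb P(w_t=v)$ as $\rho\to0$. Our bounds depend on $\rho$ only through $\log(1/\rho)$.

Given a set $\mathcal R$ of retained times, the *screened $l_1$-norm estimator* is
$$\min_{A\in\mathbb R^{d\times d}}\ \sum_{t\in\mathcal R}\|x_{t+1}-Ax_t\|_1 .\tag{3}$$
It achieves *exact recovery* if $A^*$ is its only minimizer. We state results for a given horizon $T$. Using $\delta/T^2$ in place of $\delta$ and summing covers all admissible horizons at once.

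The estimator is given $p$ and the parameters in the assumptions. We count exact arithmetic operations, and treat symmetric eigendecomposition and the linear program (3) as polynomial-time primitives.

## IV. Main Results

### A. Screening the Transitions

Before seeing $x_{t+1}$, the procedure either abstains or announces a set that should contain $A^*x_t$. Its parameters are integers $k,s\ge1$, numbers $\kappa,\rho\in(0,1]$, and a radius $R\ge\max\{2,\|A^*\|_F\}$. Put
$$D=(d^2+1)^k,\quad \eta=\frac\kappa2,\quad \varepsilon=\Big(\frac{\rho}{8R^2}\Big)^k,\quad V=\frac{R^{3k}}\delta,\quad \Lambda=\log\frac{TR}{\rho\delta}.$$
Define the lifts
$$u(y)=(1,y)^{\otimes k},\qquad m(A)=(1,\operatorname{vec}A)^{\otimes k}\in\mathbb R^D .$$
Let $\Phi_t$ be the $k$-th Kronecker power of the linear map $(a,\operatorname{vec}A)\mapsto(a,Ax_t)$. Then
$$\Phi_t\,m(A)=u(Ax_t),\qquad\|\Phi_t\|_2\le\max\{1,\|x_t\|_2\}^k .$$

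**Screening procedure.** Start with $Q_0=I_D$. If $\|x_t\|_2>R$, skip time $t$ and set $Q_{t+1}=Q_t$. Otherwise proceed as follows.

1. Compute $G_t=\Phi_tQ_t^{-1}\Phi_t^T$. Let $g_1,\dots,g_{j_t}$ be its eigenvalues larger than $\varepsilon^2/V$, with orthonormal eigenvectors $f_1,\dots,f_{j_t}$ spanning a subspace $\Pi_t$. Define
$$S_t=\{y\in\mathbb R^d:\ \|y\|_2\le R^2,\ \operatorname{dist}(u(y),\Pi_t)\le\varepsilon\}.$$
2. If $j_t\le s$, *announce* $S_t$ and set $Q_{t+1}=Q_t$. Put $t$ in $\mathcal R$ if $x_{t+1}\in S_t$.
3. If $j_t>s$, *abstain*. Let $J_t$ have rows $g_l^{-1/2}f_l^T$, and let $B_t=J_t\Phi_t$. If $x_{t+1}\in S_t$, let $P_t$ be the orthogonal projection of $\mathbb R^{j_t}$ onto the span of $J_tu(x_{t+1})$. Otherwise let $P_t=0$. Set
$$Q_{t+1}=Q_t+\eta\,B_t^T(\alpha I-P_t)B_t .\tag{4}$$

The cost is $T\cdot\operatorname{poly}(D)$. The set $S_t$ and the decision to abstain are $\mathcal F_t$-measurable.

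Since $B_tQ_t^{-1}B_t^T=I$, the matrix $B_tQ_t^{-1/2}$ has orthonormal rows. At an abstention, the eigenvalues of $Q_t^{-1/2}Q_{t+1}Q_t^{-1/2}$ are therefore those of $(1+\eta\alpha)I-\eta P_t$, together with ones. In particular, $Q_{t+1}\succ0$. As $P_t$ has rank at most one and $1+\eta\alpha-\eta\ge(1+\eta\alpha)(1-\eta)$,
$$\frac{\det Q_{t+1}}{\det Q_t}\ge(1+\eta\alpha)^{j_t}(1-\eta)^{\mathbf 1\{x_{t+1}\in S_t\}} .\tag{5}$$
Thus the update expands $j_t$ directions at rate $\alpha$, while an observation can contract only one.

**Theorem 1.** *Let Assumption 1 hold. Suppose that, at every abstention with $A^*x_t\in S_t$,*
$$\mathbb P(x_{t+1}\in S_t\mid\mathcal F_t)\le(1-\kappa)\,\alpha j_t .\tag{6}$$
*Then, with probability at least $1-2\delta$, every announced set contains $A^*x_t$, and the number of abstentions is at most*
$$M=\frac{136\,kD\Lambda}{(s+1)\,\alpha\kappa^2}.\tag{7}$$

*Proof.* Write $m=m(A^*)$ and $W_t=m^TQ_tm$. Let $\nu$ be the first time at which $W_t>V$.

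*Step 1: the sets are correct before $\nu$.* Let $t<\nu$ be a time that is not skipped. For a unit vector $f\perp\Pi_t$, the Cauchy–Schwarz inequality gives
$$\big(f^Tu(A^*x_t)\big)^2=(f^T\Phi_tm)^2\le(f^TG_tf)\,W_t\le\varepsilon^2 .$$
Also $\|A^*x_t\|_2\le R^2$. Hence $A^*x_t\in S_t$.

*Step 2: $\nu$ is unlikely to occur.* Consider an abstention $t<\nu$, and put $v=B_tm=J_tu(A^*x_t)$. If $w_t=0$, then $x_{t+1}=A^*x_t\in S_t$, so $P_tv=v$. In every case $v^TP_tv\ge0$. By (4),
$$W_{t+1}-W_t=\eta\big(\alpha\|v\|_2^2-v^TP_tv\big)\le\eta\|v\|_2^2\big(\alpha-\mathbf 1\{w_t=0\}\big).$$
The vector $v$ is $\mathcal F_t$-measurable and bounded, so the right side has conditional mean zero. Thus $W_{t\wedge\nu}$ is a nonnegative supermartingale. Since $W_0\le(1+R^2)^k\le\delta V$, Ville's inequality gives $\mathbb P(\nu\le T)\le\delta$.

*Step 3: the determinant grows.* At an abstention $t<\nu$, Step 1 allows us to use (6). Together with (5), it gives
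$$\mathbb E\Big[\frac{\det Q_t}{\det Q_{t+1}}\,\Big|\,\mathcal F_t\Big]\le(1+\eta\alpha)^{-j_t}\Big(1+\frac{\eta(1-2\eta)\alpha j_t}{1-\eta}\Big)\le e^{-j_t\alpha\eta^2/2}.$$
Here we used $\log(1+\eta\alpha)\ge\eta\alpha(1-\eta/2)$ and $1-2\eta\le(1-\eta)^2$.

Let $N_t$ count the abstentions before time $t$, and put $g=(s+1)\alpha\kappa^2/8$. The process $e^{gN_t}/\det Q_t$, stopped at $\nu$, is a nonnegative supermartingale starting at one. With probability at least $1-2\delta$, we therefore have both $\nu>T$ and
$$gN_T\le\log\det Q_T+\log(1/\delta).$$

*Step 4: the determinant is bounded.* The eigenvalue cutoff gives $\|B_t\|_2^2\le VR^{2k}/\varepsilon^2$. Since $R\ge2$,
$$\|Q_T\|_2\le1+TVR^{2k}/\varepsilon^2\le2TR^{15k}\rho^{-2k}/\delta\le e^{16k\Lambda}.$$
Hence $gN_T\le17kD\Lambda$, which is (7). ∎

If $(s+1)\alpha\ge2$, then (6) holds with $\kappa=1/2$ for every attack law. The next lemma describes the sets $S_t$.

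**Lemma 4.** *Let $z\in S_t$.*

*(a) If $k=1$, then $L_t=\{v:(0,v)\in\Pi_t\}$ has dimension $j_t-1$, and $\operatorname{dist}(y-z,L_t)\le\rho$ for all $y\in S_t$.*

*(b) If $j_t\le k$, then $S_t$ is covered by at most $j_t$ closed balls of radius $\rho$, one of which is centered at $z$.*

*Proof.* (a) For $y\in S_t$, let $(a,y')$ be the projection of $(1,y)$ onto $\Pi_t$. Then $a\ge1/2$. The point $\hat y=y'/a$ satisfies $(1,\hat y)\in\Pi_t$ and
$$\|\hat y-y\|_2\le2\varepsilon(1+R^2)\le\rho/2 .$$
In particular, the first coordinate does not vanish on $\Pi_t$, so $\dim L_t=j_t-1$. The claim follows from $\hat y-\hat z\in L_t$.

(b) Write $j=j_t$. We have $j\ge1$ because $\|u(z)\|_2\ge1>\varepsilon$. If the claim fails, greedy selection starting from $z$ gives $y_0,\dots,y_j\in S_t$ at pairwise distances greater than $\rho$. The projections of their lifts onto $\Pi_t$ are linearly dependent. After relabeling, there are coefficients with $a_0=1$ and $|a_l|\le1$ such that
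$$\Big\|\sum_{l=0}^ja_lu(y_l)\Big\|_2\le(k+1)\varepsilon .$$
Let $n_l$ be the unit vector along $y_0-y_l$, and put $F(y)=\prod_{l=1}^jn_l^T(y-y_l)$. Each affine factor has a coefficient vector of norm at most $2R^2$. Taking their Kronecker product with $k-j$ copies of $(1,0)$ gives $F(y)=\phi^Tu(y)$ with $\|\phi\|_2\le(2R^2)^k$. Since $F$ vanishes at $y_1,\dots,y_j$,
$$\rho^k\le F(y_0)=\phi^T\sum_la_lu(y_l)\le(k+1)4^{-k}\rho^k,$$
a contradiction. ∎

### B. Exact Recovery under Disturbances with a Density

In the first scenario, screening removes every attack. Assumptions 2 and 3 are not used.

**Assumption 4 (Bounded densities).** For every $t$ and $\theta\in\mathbb S^{d-1}$, conditionally on $\mathcal F_t$ and $w_t\neq0$, the variable $\theta^Tw_t$ has a density bounded by $b$.

For instance, the attacker may choose any vector from the past, to which independent Gaussian noise of covariance $b^{-2}I$ is added. The bound below is logarithmic in $b$, so this noise may be very small.

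**Theorem 2.** *Let Assumptions 1 and 4 hold with $p\le(d-1)/(d+1)$. Let $R\ge\max\{2,\|A^*\|_F\}$ satisfy $\mathbb P(\max_{t<T}\|x_t\|_2>R)\le\delta$. Screen with $k=1$, $s=d$, $\kappa=1/2$ and $\rho=\min\{1,\delta/(2bT)\}$. If*
$$T\ge\frac{C\,d}{p(1-p)}\,\log\frac{TR(1+b)}{\delta},\tag{8}$$
*then (3) achieves exact recovery with probability at least $1-6\delta$. The computation is polynomial in $d$ and $T$.*

*Proof.* The restriction on $p$ says that $(d+1)\alpha\ge2$, so (6) holds. By Theorem 1, with probability at least $1-3\delta$, no time is skipped, every announced set contains $A^*x_t$, and there are at most $M\le544\,d\Lambda/\alpha$ abstentions. Here $\Lambda\le2\log(TR(1+b)/\delta)$.

Suppose that $S_t$ is announced and contains $A^*x_t$. By Lemma 4(a), time $t$ can be retained only if $w_t$ is within $\rho$ of the $\mathcal F_t$-measurable subspace $L_t$, whose dimension is at most $d-1$. An attack does this with probability at most $2b\rho\le\delta/T$. Outside a further event of probability $\delta$, the set $\mathcal R$ therefore consists exactly of the clean announcing times.

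It remains to show that their states span $\mathbb R^d$. Let $E_t$ be the span of the states at clean announcing times before $t$. Call an announcing time *fresh* if $x_t\notin E_t$. Freshness is $\mathcal F_t$-measurable, and at most $d$ fresh times can be clean. By Lemma 1, with probability at least $1-2\delta$,
$$\#\{\text{fresh times}\}\le\frac{2(d+\log(1/\delta))}{\alpha},\qquad\#\{t\le T-2:w_t\ne0\}\ge\frac{p(T-1)}2-\log\frac1\delta .\tag{9}$$

If $E_t\neq\mathbb R^d$ and $t$ is attacked, then $E_{t+1}=E_t$, and Assumption 4 gives $x_{t+1}\notin E_{t+1}$ almost surely. So if $E_T\ne\mathbb R^d$, each attack counted in (9) is followed by a fresh time or an abstention. This implies
$$\frac{p(T-1)}2-\log\frac1\delta\le M+\frac{2(d+\log(1/\delta))}{\alpha},$$
which contradicts (8). Hence $E_T=\mathbb R^d$, and $A^*$ is the only matrix at which (3) vanishes. ∎

*Remark 2 (Role of stability).* Suppose that $\|A^*\|_2\le1$ and that $\mathbb E\|x_0\|_2,\mathbb E\|w_t\|_2\le\mu$. Markov's inequality allows $R=\max\{2,\sqrt d,\mu T/\delta\}$. The recovery time is then $\tilde O(d/(p(1-p)))$, even for marginally stable systems and heavy-tailed attacks. More generally, (8) holds for large $T$ whenever $\log R=o(T)$.

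### C. Exact Recovery under General Disturbances

In the second scenario, attacks may have atoms, and some of them survive screening. The margin makes the survivors a minority, which the $l_1$ loss then overcomes. We first bound the states. With $K$ as in Lemma 3, put
$$H=8\Gamma^2\sigma^2pT,\qquad h=\frac{pT\lambda^2}{32K},\qquad T_0=\frac{\Gamma^2\tau^4\log(2\tau)}p .$$
Note that $h^2/H\ge cT/T_0$.

**Lemma 5.** *Let Assumptions 1 and 2 hold, and let $T\ge CT_0(d+\log(1/\delta))$. With probability at least $1-3\delta$,*
$$\sum_{t<T}(\theta^Tx_t)^2\le H\quad\text{and}\quad\sum_{t<T}|\theta^Tx_t|\ge h\qquad\text{for all }\theta\in\mathbb S^{d-1}.$$

*Proof.* Let $U=[x_0,w_0,\dots,w_{T-2}]$. For a unit vector $\theta$, we have $\mathbb E[e^{(\theta^Tw_t)^2/\sigma^2}\mid\mathcal F_t]\le1+p$. Hence $\mathbb Ee^{\|U^T\theta\|_2^2/\sigma^2}\le2e^{pT}$. Markov's inequality on a $1/2$-net gives, with probability at least $1-\delta$,
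$$\|U\|_2^2\le4\sigma^2\big(pT+d\log5+\log(2/\delta)\big)\le8\sigma^2pT .$$
The matrix $[x_0,\dots,x_{T-1}]$ is the sum over $l\ge0$ of $(A^*)^lU$, shifted right by $l$ columns and truncated. Its norm is at most $\Gamma\|U\|_2$, which proves the first bound.

By Lemma 1, with probability at least $1-\delta$, the matrix $U$ has at most $4pT$ nonzero columns. The same decomposition then gives, for all $v\in\mathbb R^d$,
$$\sum_{t<T}|v^Tx_t|\le\Gamma\sqrt{4pT}\,\|U\|_2\|v\|_2\le6\Gamma\sigma pT\|v\|_2 .\tag{10}$$

Take a net $\mathcal N$ of $\mathbb S^{d-1}$ with radius $\lambda^2/(192K\Gamma\sigma)$ and $\log|\mathcal N|\le Cd\log(2\Gamma\tau)$. By Lemma 3, the variable $\min\{|\theta^Tx_{t+1}|,K\}/K$ has conditional mean at least $p\lambda^2/(2K^2)$. By Lemma 1, with probability at least $1-\delta$, every $\theta\in\mathcal N$ satisfies
$$\sum_{t<T}|\theta^Tx_t|\ge\frac{p(T-1)\lambda^2}{4K}-K\log\frac{|\mathcal N|}\delta\ge2h .$$
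By (10), passing from the net to the sphere loses at most $h$. ∎

We can now state the main theorem. Any upper bound $R\ge\max\{2,\sqrt d\,\Gamma,\sqrt H\}$ may be used in the screening procedure and in $\Lambda$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let Assumption 3 hold with order $r$. Choose the screening as follows.*

*(a) If $r=d$, retain every time and put $M=0$.*

*(b) If $1\le r<d$ and $(r+2)(1-p)\ge2$, use $k=1$, $s=r+1$ and $\kappa=1/2$. Then (7) gives*
$$M\le \frac{Cd^2\Lambda}{r(1-p)}.$$

*(c) If $r=0$ and $\gamma<1-p$, use $k=\lceil p/(1-p-\gamma)\rceil$, $s=1$ and $\kappa=\gamma/(2\alpha)$. Then (7) gives*
$$M\le \frac{Ck(d^2+1)^k\Lambda}{\gamma^2}.$$

*In each case, (3) achieves exact recovery with probability at least $1-6\delta$ when*
$$T\ge C\,\frac{\Gamma^2\tau^4\log(2\tau)}{p}\Big(M+\frac{d+\log(1/\delta)}{\gamma^2}\Big).\tag{11}$$

*Proof.* *Step 1: Theorem 1 applies.* In case (b), condition (6) holds because $(s+1)\alpha\ge2$.

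In case (c), suppose that $j_t\ge2$ and $A^*x_t\in S_t$. We claim that
$$\mathbb P(x_{t+1}\in S_t\mid\mathcal F_t)\le\alpha+(j_t-1)(\alpha-\gamma).\tag{12}$$
If $j_t\le k$, Lemma 4(b) covers $S_t-A^*x_t$ by the $\rho$-neighborhoods of $j_t-1$ members of $\mathcal L_0$, and (12) follows from (2). If $j_t>k$, the right side of (12) is at least $\alpha+p=1$. This proves the claim. Finally, the right side of (12) is at most $j_t(\alpha-\gamma/2)=(1-\kappa)\alpha j_t$, which gives (6).

In case (a), regard $S_t=\mathbb R^d$ as announced at every time. The conclusion of Theorem 1 is then trivial.

*Step 2: retained attacks are a minority.* Let $a_t$ be the indicator that a set containing $A^*x_t$ is announced at time $t$. It is $\mathcal F_t$-measurable. Put $\chi_t=a_t\mathbf 1\{x_{t+1}\in S_t\}$.

When $a_t=1$, a clean time has $\chi_t=1$. An attacked time can have $\chi_t=1$ only if $w_t$ is within $\rho$ of an $\mathcal F_t$-measurable member of $\mathcal L_r$. This is trivial in case (a), follows from Lemma 4(a) in case (b), and follows from Lemma 4(b) with $j_t=1$ in case (c).

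Following [1], define
$$z_t^i(\theta)=\begin{cases}|\theta^Tx_t|,&w_t^i=0,\\ \operatorname{sgn}(w_t^i)\,\theta^Tx_t,&w_t^i\ne0.\end{cases}$$
Since $z_t^i(\theta)\ge-|\theta^Tx_t|$, condition (2) yields
$$\mathbb E[\chi_tz_t^i(\theta)\mid\mathcal F_t]\ge\gamma\,a_t|\theta^Tx_t| .\tag{13}$$

*Step 3: the fluctuations are uniformly small.* Let $\iota_t=\mathbf 1\{\sum_{l\le t}x_lx_l^T\preceq HI\}$, which is $\mathcal F_t$-measurable, and put
$$Z^i(\theta)=\sum_{t<T}\iota_t\big(\chi_tz_t^i(\theta)-\mathbb E[\chi_tz_t^i(\theta)\mid\mathcal F_t]\big).$$
We have $|z_t^i(\theta)-z_t^i(\theta')|\le|(\theta-\theta')^Tx_t|$, and $\sum_t\iota_tx_tx_t^T\preceq HI$ on every sample path. Hoeffding's lemma, applied conditionally at each time, therefore gives the hypothesis of Lemma 2. Applying that lemma with $\delta/d$ shows that, with probability at least $1-\delta$,
$$\max_i\sup_{\theta\in\mathbb S^{d-1}}|Z^i(\theta)|\le C\sqrt{H(d+\log(1/\delta))}.$$

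*Step 4: conclusion.* Intersect this event with those of Lemma 5 and Theorem 1. Then all $\iota_t$ equal one, and no time is skipped because $\|x_t\|_2^2\le H$. Moreover, $\chi_t=\mathbf 1\{t\in\mathcal R\}$, and $a_t=0$ for at most $M$ times. By (13) and the Cauchy–Schwarz inequality, for all $i$ and all $\theta\in\mathbb S^{d-1}$,
$$\sum_{t\in\mathcal R}z_t^i(\theta)\ge\gamma\big(h-\sqrt{MH}\big)-C\sqrt{H(d+\log(1/\delta))}.$$
The right side is positive by (11), since $h^2/H\ge cT/T_0$.

If row $i$ of $A^*-A$ is $\theta^T\neq0$, that row increases the objective (3) over its value at $A^*$ by
$$\sum_{t\in\mathcal R}\big(|w_t^i+\theta^Tx_t|-|w_t^i|\big)\ge\sum_{t\in\mathcal R}z_t^i(\theta)>0 .$$
Hence $A^*$ is the unique minimizer. ∎

*Remark 3 (Comparison with [1]).* Case (a) concerns the estimator of [1] itself, and gives the recovery time
$$\frac{C\,\Gamma^2\tau^4\log(2\tau)\,(d+\log(1/\delta))}{p(1-2p)^2}.$$
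Compared with (1), it replaces $\tau^{10}$ by $\tau^4\log(2\tau)$ and removes the logarithm multiplying $d$. Under the sign symmetry of [1], inequality (13) holds without screening with $\gamma=1-p$, so the same improvement applies there.

Cases (b) and (c) allow a majority of attacked times. The computation in (b) is polynomial in $d$ and $T$. In (c), one may always decrease $\gamma$ to at most $(1-p)/2$, so that $k\le\lceil2p/(1-p)\rceil$. Samples and computation are then polynomial for every fixed $p<1$.

A margin at $p=1/2$ is already implied by Assumption 2.

**Corollary 1.** *Let $d\ge2$, let Assumptions 1 and 2 hold, and put $\omega=1/(16\tau^2\log(8\tau^2))$. For every $p\le1/2+\omega/8$, the screened estimator achieves exact recovery in polynomial time, with probability at least $1-6\delta$, when*
$$T\ge\frac{C\,\Gamma^2\tau^8\log^3(2\tau)\,d}{p}\,\log\frac{2T\Gamma\tau}\delta .$$

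*Proof.* Rescale the states so that $\sigma=1$, and take $\rho=\lambda/2$. By Lemma 3, an attack is farther than $\rho$ from any given linear hyperplane with probability at least $\omega$. Also,
$$\alpha-p(1-\omega)=1-2p+p\omega\ge\omega/4 .$$
Thus Assumption 3 holds with order $d-1$ and $\gamma=\omega/4$. Since $\omega<1/32$, we have $\alpha>0.49$.

For $d\ge4$, case (b) gives $M\le Cd\Lambda$. For $d\in\{2,3\}$, case (c) applies with $k\le2$ and gives $M\le C\Lambda/\omega^2$. With the smallest admissible $R$, and since $d\le T$, we have $\Lambda\le C\log(2T\Gamma\tau/\delta)$. Substitute these bounds into (11). ∎

### D. Limits of Exact Recovery

The last theorem applies to all estimators, whatever their computational cost.

**Theorem 4.** *Let $d\ge2$.*

*(a) For every $p\in(0,1)$ and every estimator at horizon $T$, there is a system with $\|A^*\|_2\le1/2$ and standard Gaussian attacks on which exact recovery has probability at most $p(1-p)T/(d-1)$.*

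*(b) For every $p\in(1/2,1)$, there are two systems with different matrices and the same trajectory law. Both satisfy Assumptions 1 and 2 with $\|A^*\|_2\le1/6$ and $\tau^2\le C/(2p-1)$. Both satisfy (2) with $r=0$, $\gamma=0$ and some $\rho>0$.*

*Proof.* (a) Let $x_0=0$ and $A^*=e_d(\theta^T,0)$, where $\theta\sim N(0,I_{d-1})$. Reveal the attacked times to the estimator.

Let $\bar x_t$ consist of the first $d-1$ coordinates of $x_t$. For $t\ge1$, they equal those of $w_{t-1}$ and are independent of $\theta$. The remaining observations are $x_{t+1}^d=\theta^T\bar x_t+w_t^d$. Among these, the number of noiseless observations with $\bar x_t\ne0$ is at most
$$N=\#\{1\le t<T:\ w_{t-1}\ne0,\ w_t=0\}.$$
All other observations are uninformative or carry independent Gaussian noise.

If $N<d-1$, the posterior of $\theta$ is Gaussian with nonzero covariance, so it has no atoms. Exact recovery together with $N<d-1$ is therefore a null event. It remains null after conditioning on $\|\theta\|_2\le1/2$. Since $N$ is independent of $\theta$, the average success probability under this conditioned prior is at most
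$$\mathbb P(N\ge d-1)\le p(1-p)T/(d-1).$$

(b) Let $A_0=0$ and $A_1=\frac16e_2e_1^T$. Let $\zeta_t$ be independent and uniform on $[1,3]\times[-1,1]^{d-1}$. Start from $x_0=0$ and use the following transitions.

- If $x_t^1=0$, then $x_{t+1}$ equals $0$ or $\zeta_t$, with probabilities $\alpha$ and $p$.
- If $x_t^1\ne0$, then $x_{t+1}$ equals $0$, $A_1x_t$ or $\zeta_t$, with probabilities $\alpha$, $\alpha$ and $2p-1$.

For either matrix, $w_t=x_{t+1}-A_ix_t$ vanishes with conditional probability exactly $\alpha$. The attacks consist of a translate of $[-1,1]^d$ by a vector of norm at most $3$, and possibly one atom. The atom has mass $\alpha$, first coordinate zero, and norm in $[1/6,1/2]$.

Thus $\sigma\le C$. The cube has weight at least $2p-1$, so the law of total covariance allows $\lambda^2=(2p-1)/3$.

Take $\rho=\min\{\alpha,1/8\}$. No attack lies within $\rho$ of zero. A ball of radius $\rho$ cannot meet both the atom and the cube, and it contains mass at most $\rho$ from the cube. Hence (2) holds with $\gamma=0$. ∎

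*Remark 4 (Sharpness).* Part (a) shows that the rate in Theorem 2 is optimal up to its logarithm. Part (b) shows that $\gamma>0$ cannot be relaxed to $\gamma\ge0$ in Theorem 3(c). Together with Corollary 1, it places the critical attack probability under Assumptions 1 and 2 between
$$\frac12+\frac{c}{\tau^2\log(2\tau)}\qquad\text{and}\qquad\frac12+\frac C{\tau^2}.$$

## V. Examples

The following two examples are analytical.

*Example 1 (Failure without screening).* Let $A^*=0$, $x_0=0$ and $1/2<p\le(d-1)/(d+1)$. Let each attack be uniform on $\operatorname{sgn}(x_t^1)e_1+[-\frac12,\frac12]^d$, with $\operatorname{sgn}(0)=1$. The one-sided derivative of the unscreened objective at $A^*$ in the direction $e_1e_1^T$ is
$$\sum_{t<T}|x_t^1|\big(\mathbf 1\{w_t=0\}-\mathbf 1\{w_t\neq0\}\big).$$
Its terms are bounded and have conditional means $(1-2p)|x_t^1|$. Moreover, $|x_t^1|\ge1/2$ after every attack. By the martingale strong law, the sum tends to $-\infty$. Almost surely, $A^*$ therefore fails to minimize the unscreened objective for all large $T$. In contrast, Assumption 4 holds with $b=\sqrt d$, so Theorem 2 applies.

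*Example 2 (Discrete attacks).* Let $\Gamma<\infty$, $x_0=0$, $p\ge1/2$ and $d\ge4/\alpha$. With probability $\alpha/2$, the disturbance is any nonzero vector of norm at most one chosen from the past. With probability $p-\alpha/2$, it is $\mu_t+\xi_t$, where $\|\mu_t\|_2\le1$ is chosen from the past and $\xi_t$ is uniform on $\{\pm1\}^d$. Then $\tau\le C$.

Let $L$ have dimension $r=\lfloor d/2\rfloor$, and put $\rho=1/(2\sqrt d)$. Choose a largest $r\times r$ minor of a basis matrix of $L$. By Cramer's rule, each remaining coordinate on $L$ is a combination of the $r$ chosen ones, with coefficients in $[-1,1]$. If $\operatorname{dist}(\mu_t+\xi_t,L)\le\rho$, these relations hold up to $1/2$, so $r$ signs determine all the others. This event has probability at most $2^{r-d}\le\alpha/4$. Theorem 3(b) applies with $\gamma=\alpha/4$ and gives the recovery time $\tilde O(\Gamma^2d/(1-p)^2)$.

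## VI. Conclusion

Exact identification under adaptive noncentral attacks does not require a clean majority. For stable systems with sub-Gaussian non-degenerate attacks, it suffices that no attack value compete with zero, and recovery then takes polynomial time for every fixed $p<1$. For attacks with bounded densities and $p\le(d-1)/(d+1)$, the recovery time is $\tilde\Theta(d/(p(1-p)))$.

Under the weakest margin condition, our exponent grows as $p\to1$, and we do not show that this is necessary. The screening procedure also needs the model parameters and noiseless clean steps. Removing these requirements remains open.

## References

[1] J. Kim and J. Lavaei, "Prevailing against adversarial noncentral disturbances: Exact recovery of linear systems with the $l_1$-norm estimator," arXiv:2410.03218.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

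[3] H. Feng and J. Lavaei, "Learning of dynamical systems under adversarial attacks," *IEEE CDC*, 2021.

[4] B. Yalcin, H. Zhang, J. Lavaei, and M. Arcak, "Exact recovery for system identification with more corrupt data than clean data," arXiv:2305.10506.

[5] H. Zhang, B. Yalcin, J. Lavaei, and E. D. Sontag, "Exact recovery guarantees for parameterized nonlinear system identification problem under sparse disturbances or semi-oblivious attacks," arXiv:2409.00276.

[6] J. Kim and J. Lavaei, "Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes," arXiv:2603.27586.

[7] J. Kim and J. Lavaei, "System identification under noise and attack regimes: Agnostic and composite robustness," arXiv:2602.07288.

[8] J. Kim and J. Lavaei, "System identification from partial observations under adversarial attacks," arXiv:2504.00244.

[9] J. Kim and J. Lavaei, "Defense filters for robust learning of partially observed dynamical systems," arXiv:2610.21935.

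[10] A. K. Ruwanpathirana and H. Tyagi, "RobustLDS: Learning linear dynamical systems under adversarial corruptions," arXiv:2610.11906.

[11] I. Diakonikolas, J. Park, and C. Tzamos, "ReLU regression with Massart noise," arXiv:2109.04623.

[12] S. Karmalkar, A. R. Klivans, and P. K. Kothari, "List-decodable linear regression," arXiv:1905.05679.

[13] P. Raghavendra and M. Yau, "List decodable learning via sum of squares," arXiv:1905.04660.

[14] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *COLT*, 2013.

[15] A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan, "Smoothed analysis in unsupervised learning via decoupling," arXiv:1811.12361.

[16] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, 1987.

[17] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *Ann. Statist.*, 1991.

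[18] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM J. Comput.*, 2005.

[19] L. Li, M. L. Littman, and T. J. Walsh, "Knows what it knows: A framework for self-aware learning," *ICML*, 2008.

[20] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. R. Stat. Soc. B*, 2024.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
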